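# THE COST OF SELECTING THE SHORTEST CONFIDENCE INTERVAL IN KERNEL REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rutherford and Yakowitz (1991) stated a rate for inferring the error law of kernel regression at a nonrandom bandwidth, and proposed selecting the bandwidth that makes the confidence interval shortest. We show that the rate does not survive this selection. Take one covariate, a locally uniform design, i.i.d. skewed errors with all moments, and intervals with a bias allowance. If the kernel jumps at the edge of its support, as their theory requires, the selected studentized error departs from normality by a term of exact order $N^{-1/6}$, where $N$ is the local sample size. We give the constant. The result covers squared-residual variances and, for a stated range of smoothing parameters, their convolution method. Three further results concern squared-residual variances. For a continuous kernel the departure is $O(N^{-1/2+\epsilon})$. If the variance function is discontinuous and the bandwidth range is wide, coverage can be arbitrarily small along a subsequence. Minimizing length over mixtures of bandwidths restores asymptotic normality under their original moment conditions.

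*Key words and phrases:* Bandwidth selection, confidence intervals, coverage error, cube-root asymptotics, Chernoff's distribution.

## 1. Introduction

Suppose that $(X_i,Y_i)$, $1\le i\le n$, are independent copies of a pair of real random variables. A confidence interval is wanted for

$$m(x)=E[Y\mid X=x]$$

at one point, which we take to be $0$. Write $m_b$ for the kernel estimate of $m(0)$ with bandwidth $b$.

Rutherford and Yakowitz (1991), hereafter RY, infer the law of $m_b-m(0)$, given the design, by convolving estimated conditional densities. Their theorem states a rate for this approximation at nonrandom bandwidths. Apart from bias terms it is the Berry–Esseen rate $N^{-1/2}$, with $N$ proportional to $nb$. Their hypothesis K.1 bounds the kernel away from zero on its support, so the kernel jumps at the edge.

Following a reviewer's suggestion, RY also propose computing the interval for a range of bandwidths and keeping the shortest. They note that this calls for some accounting of bias, and their experiments select the bandwidth by length. We determine how far the theory extends to such a bandwidth.

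The main result, Theorem 4.1, concerns a locally uniform design with i.i.d. errors having all moments. For a kernel with a jump, selection shifts the studentized error by an explicit multiple of $N^{-1/6}$, which vanishes only when the skewness does. Thus only the cube root of the Berry–Esseen rate remains. At the usual bandwidth order $n^{-1/5}$, the coverage error has exact order $n^{-2/15}$ (Corollary 4.1). The $N^{-1/6}$ loss also occurs for RY's convolution intervals, widened for bias, with parameters that satisfy their bandwidth hypothesis (Corollary 4.2).

RY assume no continuity of the variance function. In that generality, and with squared-residual variances, the selected interval can have coverage near zero (Proposition 3.1). A wider search repairs this. Minimizing over all mixtures of the candidate estimates cannot increase the minimum length, and it gives an asymptotically normal error (Theorem 4.2).

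### 1.1 *Data-driven bandwidths*

Choosing an estimate by its estimated precision goes back at least to Jaeckel (1971); see also Léger and Romano (1990). Armstrong and Kolesár (2020) study length-minimizing bandwidths for intervals with a bias allowance. The closest result to ours is that of Noack and Rothe (2021), who prove first-order validity with an empirical bandwidth of this kind. They assume a continuous kernel, a ratio-consistent bandwidth and, for continuous designs, a Lipschitz variance function. Armstrong and Kolesár (2018) protect against arbitrary selection by enlarging the critical value.

At higher order, Neumann (1995) and Hall and Kang (2001) treat plug-in bandwidths. Calonico *et al.* (2022) give Edgeworth expansions at nonrandom bandwidths, including for the uniform kernel. We know of no earlier determination of the coverage error rate for the shortest interval.

### 1.2 *Borrowed tools*

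The localization in Lemmas 4.3 and 4.4 follows the cube-root theory of Chernoff (1964) and Kim and Pollard (1990). Our constant uses an identity of Groeneboom (2011), in the form given by Janson (2013). That convexity stabilizes an empirical minimizer is familiar from learning theory (Lee *et al.* (1998)), and Imbens and Wager (2019) optimize over general linear weights. The symbol $\prec$ is adapted from Erdős *et al.* (2013).

## 2. Procedures for selecting the bandwidth

Throughout, $k$ is an even pdf that vanishes outside $[-1,1]$ and is Lipschitz and nonincreasing on $[0,1]$. Put $\kappa=k(1)$ and $R=\int k^2$, so that $R\ge\kappa$. RY's hypothesis K.1 corresponds to $\kappa>0$.

The candidate bandwidths are $b=th$, $t_-\le t\le t_+$. Here $h=h(n)$ is nonrandom and $0<t_-<t_+$ are fixed. Define

$$B_i(b)=\frac{k(X_i/b)}{\sum_j k(X_j/b)},\quad m_b=\sum B_i(b)Y_i,\quad \bar m_b=\sum B_i(b)m(X_i),\quad s_b^2=\sum B_i(b)^2v_i .$$

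We consider two choices of the variance estimates $v_i$.

*Residual variances.* Here $v_i=(Y_i-\tilde m)^2$, with $\tilde m=m_{t_+h}$.

*Convolution variances.* Let $k_A$ be an even pdf on $[-1,1]$, let $a,c>0$, and set

$$W_{ij}=k((X_i-X_j)/c)\Big/\sum_l k((X_i-X_l)/c).$$

RY draw independent $Y_i^*$ from the densities $\sum_jW_{ij}a^{-1}k_A((y-Y_j)/a)$ and form $m_b^*=\sum B_i(b)Y_i^*$. Their estimate of the error law is $H_b$, the distribution function of $m_b^*-m_b$ given the data. Here $v_i$ is the variance of $Y_i^*$ given the data, so $s_b$ is the standard deviation of $H_b$.

The interval is $m_b\pm\ell(b)$, where

$$\ell(b)=\Lambda(s_b,\beta b^2),\qquad \Lambda(s,B)=s\,\lambda(B/s).$$

The bias allowance $\beta b^2\ge0$ is nonrandom, and $\beta$ may depend on $n$. Two functions $\lambda$ are admitted:

- The *additive rule* has $\lambda(y)=z+y$, with $z>0$.
- The *folded normal rule* of Armstrong and Kolesár (2020) takes $\lambda(y)$ to be the $1-\alpha$ quantile of the absolute value of a normal variable with mean $y$ and variance 1, where $\alpha<1/2$.

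For the second rule, differentiation gives $\lambda'(y)=\tanh(y\lambda(y))$, and $\lambda(y)\ge y+\Phi^{-1}(1-\alpha)$. So in both cases $\lambda$ is smooth and convex, with $\lambda'>0$ on $(0,\infty)$. Moreover $\Lambda$ is convex, and $\partial\Lambda/\partial s=\lambda-y\lambda'$ is bounded below by a positive constant.

Call an event *negligible* if its probability is smaller than every power of $1/n$. A *selector with slack* $\delta_n$ is any random candidate $\hat b$ such that, off a negligible event,

$$\ell(\hat b)\le(1+\delta_n)\inf_b\ell(b).$$

Our object of study is

$$T=(m_{\hat b}-\bar m_{\hat b})/s_{\hat b}.$$

## 3. Examples

### 3.1 *Homoscedastic data*

Take the uniform kernel, the additive rule and centered exponential errors, one of the laws in RY's experiments. Let $M$ be the expected number of observations in the ideal window. Theorem 4.1 shows that selection moves $T$ downward by $0.941M^{-1/6}$ to leading order.

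Table 1 gives the effect on the upper endpoint at the least favorable quadratic regression function, when the nominal miss rate is 10%. The entries evaluate the leading terms of Corollary 4.1; they are not simulations.

Table 1. Leading-order effect of selection.

| $M$ | $10^2$ | $10^3$ | $10^4$ | $10^6$ |
|---|---|---|---|---|
| Shift, in standard errors | 0.44 | 0.30 | 0.20 | 0.09 |
| Miss rate, percent | 17.7 | 15.2 | 13.6 | 11.7 |

### 3.2 *Heteroscedastic data*

PROPOSITION 3.1. *Use the uniform kernel, residual variances and the intervals $m_b\pm zs_b$, $h\le b\le Kh$, where $h=n^{-\theta}$ and $0<\theta<1$. For every $\epsilon>0$ there are $K$ and a fixed law of $(X,Y)$ such that*

$$\liminf_{n\to\infty}P\{|m_{\hat b}-m(0)|\le zs_{\hat b}\}\le\epsilon$$

*for every selector with slack $(nh)^{-1/2}$. Under this law $X$ is uniform on $[-1,1]$, $m\equiv0$, $Y$ is bounded and $\mathrm{Var}(Y\mid X)\ge1$. In particular, RY's data hypotheses D.1–D.3 hold.*

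PROOF. Let $\mathbb W$ be a Brownian motion. By the law of the iterated logarithm we can fix $K$ with

$$P\Big\{\min_{1\le t\le K}\mathbb W(t^2)/t<-z-1\Big\}>1-\epsilon/2 .$$

At first let the law depend on $n$. Put $M=nh$, and let $V(u)=1$ for $u\le1$ and $V(u)=2u$ for $u>1$. For a constant $\rho$ chosen below and $|x|\le Kh$, set

$$\sigma^2(x)=V(|x|/h)+\rho(z+1)M^{-1/2}.$$

Given $X=x$, let $Y$ have the mean-zero law on the two roots of $y^2=\sigma^2(x)+\rho y$. Its variance is $\sigma^2(x)$.

Let $n(t)$ count the $i$ with $|X_i|\le th$, and let $\sum^t$ denote summation over them. Since $\int_0^tV=t^2$ for $t\ge1$, the process

$$\Gamma_n(t)=M^{1/2}\Big\{M\,n(t)^{-2}{\textstyle\sum^t}V(|X_i|/h)-1\Big\}$$

is uniformly bounded in probability on $[1,K]$. It does not involve $\rho$. By the functional central limit theorem, $M^{-1/2}\sum^tY_i$ converges weakly to $\mathbb W(t^2)$.

Uniformly in $t$ we have $\sum^tv_i=\sum^tY_i^2+O_p(1)$, and $Y_i^2=\sigma^2(X_i)+\rho Y_i$. Hence $T_n(t)=m_{th}/s_{th}$ converges weakly to $\mathbb W(t^2)/t$, and uniformly in $t$,

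$$M^{1/2}(Ms_{th}^2-1)=\rho\,\frac{T_n(t)+z+1}{t}+\Gamma_n(t)+o_p(1).\tag{3.1}$$

Choose $\Gamma$ with $\limsup P\{\sup|\Gamma_n|>\Gamma\}<\epsilon/2$, and put $\rho=K(2\Gamma+3)$. Suppose that $\sup|\Gamma_n|\le\Gamma$ and $\inf T_n<-z-1$. Then the infimum of (3.1) is at most $\Gamma+o_p(1)$, while (3.1) is at least $\Gamma+3-o_p(1)$ wherever $T_n(t)\ge-z$. The selector comes within $2+o_p(1)$ of the infimum. So its interval misses $0$ with probability at least $1-\epsilon-o(1)$.

To obtain one law, take large $n_1<n_2<\cdots$ with $n_jh(n_{j+1})\to0$. Use the construction for $n_j$ on $Kh(n_{j+1})<|x|\le Kh(n_j)$, and let $Y$ be a random sign elsewhere. With probability tending to one, a sample of size $n_j$ has no $|X_i|\le Kh(n_{j+1})$. The conclusion therefore holds along $n_j$. ∎

### 3.3 *Commentary on the examples*

With skewed errors, a window in which the variance is underestimated tends to have an error of a definite sign. In the second example all bandwidths compete, although $K$ must be very large when $\epsilon$ is small.

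In the first example only bandwidths within relative distance $N^{-1/3}$ of the ideal one compete. Their windows differ by about $N^{2/3}$ observations, whose errors sum to order $N^{1/3}$. A kernel with a jump gives these observations weights of full order. Dividing by $N^{1/2}$ suggests the order $N^{-1/6}$, which we now prove.

## 4. Asymptotic distribution of the error after selection

### 4.1 *Basic assumptions*

The following assumptions are in force in Sections 4.2 and 4.3. In them, $\eta\in(0,1/30]$ is fixed.

*On the data:*

A.1 Near $0$, $X$ has constant density $f>0$ and $m$ has a bounded second derivative.

A.2 The error $e_i=Y_i-m(X_i)$ is independent of $X_i$, has variance $\sigma^2>0$, and has all moments. Write $\gamma_j=Ee_i^j/\sigma^j$.

*On the bandwidths:*

The function $5y\lambda'(y)-\lambda(y)$ increases strictly from a negative value to infinity. Let $r$ be its root.

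A.3 We have $\beta>0$ and $t_-<1<t_+$, and $h$ is the ideal bandwidth, defined by

$$\beta h^2=r\sigma(R/N)^{1/2},\qquad N=nfh .$$

Also $h=O(n^{-1/5})$ and $N\ge n^\eta$.

A.4 When convolution variances are used, $L=nfc$ and $a$ satisfy

$$N^{1/3+2\eta}\le L\le N^{2/3-2\eta},\qquad N^{-1/2+\eta}\le a\le N^{-1/5}.$$

Let $\chi=0.2635\ldots$ be the variance of the maximizer of $\mathbb W(u)-u^2$, where $\mathbb W$ is a two-sided Brownian motion (Groeneboom and Wellner (2001)). Put

$$J=\frac58+\frac{25\,r\lambda''(r)}{32\,\lambda'(r)},\qquad \omega=1-\frac\kappa R+\frac{\kappa^2\gamma_4}{4R^2},\qquad \mu=\frac{4\chi\,\gamma_3\,\kappa^{7/3}}{R^{3/2}(2J\omega)^{1/3}} .$$

We write $\boldsymbol X$ for the design, and $\Phi$, $\phi$ for the standard normal distribution function and density.

### 4.2 *Analysis of the selected error*

THEOREM 4.1. *Assume A.1–A.4.*

(i) *Let $\kappa>0$, use either kind of variances, and let $\hat b$ be any selector with slack $o(N^{-2/3})$. There are functions $\mu_n$ of $\boldsymbol X$, with $E\mu_n^2=O(1)$ and $E\mu_n\to\mu$, such that*

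$$E\sup_y\big|P(T\le y\mid\boldsymbol X)-\Phi(y)-\mu_nN^{-1/6}\phi(y)\big|=o(N^{-1/6}).\tag{4.1}$$

*In particular, uniformly in $y$,*

$$P(T\le y)=\Phi(y)+\mu N^{-1/6}\phi(y)+o(N^{-1/6}).\tag{4.2}$$

(ii) *Use residual variances. Suppose either that $\kappa=0$ and $\hat b$ has slack $O(N^{-1})$, or that $\hat b=h$. Then for every $\epsilon>0$,*

$$E\sup_y|P(T\le y\mid\boldsymbol X)-\Phi(y)|=O(N^{-1/2+\epsilon}).$$

*Remark.* The selector in (i) may be randomized and may even use the unknown law of the data. No way of resolving ties within the stated slack avoids the $N^{-1/6}$ term. The errors need not satisfy Cramér's condition.

Four lemmas precede the proof. Rescale so that $\sigma=1$, put $U_i=X_i/h$, and note that $h=O(N^{-1/4})$.

Write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if for each $\epsilon>0$ we have $|\xi|\le N^\epsilon\zeta$ off a negligible event, simultaneously for all values of any index such as $t$ or $i$. Moment bounds of all orders give such a statement for polynomially many variables, by Markov's inequality. Thus $e_i\prec1$. Rosenthal's inequality, applied given $\boldsymbol X$, yields

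$$\sum d_i(e_i^j-Ee_i^j)\prec\Big(\sum d_i^2\Big)^{1/2},\qquad j=1,2,\tag{4.3}$$

for polynomially many vectors $(d_i)$ that depend on $\boldsymbol X$ only.

For $j=0,1,2$, let $M_j(t)$ be the sum $\sum e_i^j(1\{|U_i|\le t\}-1\{|U_i|\le1\})$ minus its expectation.

LEMMA 4.1. *Let $g$ be Lipschitz on $[-1,1]$ and zero elsewhere. Let $G(t)$ be $\sum g(U_i/t)e_i^j$ minus its expectation. Then*

$$\sum|g(U_i/t)-g(U_i/t')|\prec1+N|t-t'|,\tag{4.4}$$

$$G(t)\prec N^{1/2},\qquad M_j(t)\prec1+(N|t-1|)^{1/2}.\tag{4.5}$$

*If $g$ is even, then also*

$$G(t)-G(1)-g(1)M_j(t)\prec1+N^{1/2}|t-1| .\tag{4.6}$$

PROOF. A summand in (4.4) is bounded when $|U_i|$ lies between $t$ and $t'$. Otherwise it is at most $C|t-t'|1\{|U_i|\le t_+\}$. Cover $[t_-,t_+]$ by a grid of mesh at most $1/N$ with $O(N)$ points. Each cell contains $O_\prec(1)$ of the $|U_i|$, and $[0,t_+]$ contains $O_\prec(N)$. This proves (4.4).

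At grid points, (4.5) and (4.6) follow from Rosenthal's inequality. For (4.6), note that $g-g(1)1_{[-1,1]}$ is Lipschitz on the whole line, so the summands before centering are at most $C|t-1||e_i|^j1\{|U_i|\le t_+\}$. By (4.4), moving to the nearest grid point changes each sum by $O_\prec(1)$. It changes each expectation by $O(1)$. ∎

Define $\Xi(t)=\sum k(U_i/t)^2(v_i-e_i^2)$.

LEMMA 4.2. *For residual variances,*

$$\Xi(t)\prec N^{1/2},\qquad \Xi(t)-\Xi(1)\prec1+N^{1/2}|t-1| .\tag{4.7}$$

*For both kinds of variances,*

$$\Xi(t)\prec N^{2/3-\eta},\qquad \Xi(t)-\Xi(1)\prec N^{1/3-\eta}+N^{2/3-\eta}|t-1| .\tag{4.8}$$

*For the convolution method, moreover,*

$$\sum_ik(U_i/t)\Big(\sum_jW_{ij}Y_j-Y_i\Big)\prec N^{1/3-\eta}.\tag{4.9}$$

PROOF. By (4.4) it suffices to treat grid values of $t$.

For residual variances, $v_i-e_i^2=2e_i\delta_i+\delta_i^2$, where

$$\delta_i=\{m(X_i)-m(0)\}-\{\tilde m-m(0)\}.$$

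Both terms in braces are $O_\prec(N^{-1/4})$ when $|U_i|\le t_+$. The first depends only on the design, and the second does not depend on $i$. Let $d_i$ be $k(U_i/t)^2$ or $k(U_i/t)^2-k(U_i)^2$, and put $\Gamma=\sum|d_i|$. By (4.3),

$$\sum d_i(v_i-e_i^2)\prec N^{-1/4}\Gamma^{1/2}+N^{-1/2}\Gamma\le1+2N^{-1/2}\Gamma .$$

Lemma 4.1 now gives (4.7), which implies (4.8).

Turn to convolution variances. For $|U_i|\le2t_+$, Rosenthal's inequality given $X_i$ shows that the denominator of $W_{ij}$ is $L+O_\prec(L^{1/2})$, and that $\sum_jW_{ij}(X_j-X_i)\prec cL^{-1/2}$. Since $k$ is even, the relevant column sums of $W$ are $1+O_\prec(L^{-1/2})$. Also $\sum_jW_{ij}e_j\prec L^{-1/2}$ by (4.3). Since $Y_j-m(X_i)=e_j+O(c)$ when $W_{ij}>0$,

$$v_i-\sum_jW_{ij}e_j^2\prec L^{-1}+c+a^2=O(N^{-1/3-2\eta}).$$

By Lemma 4.1, the contribution of this difference to $\Xi$ satisfies (4.8).

For $g=k$ or $g=k^2$, put $d_j=\sum_ig(U_i/t)W_{ij}-g(U_j/t)$. The rows of $W$ sum to one, so $\sum d_j=0$. If $|X_j|>th+c$, then $d_j=0$. If $|X_j|<th-c$, then $d_j\prec L^{-1/2}+c/h$. For the remaining $O_\prec(L)$ indices, $d_j\prec1$. Since $c/h=L/N$,

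$$\sum d_j^2\prec N/L+L^2/N+L=O(N^{2/3-2\eta}).$$

With $g=k^2$, the rest of $\Xi(t)$ is $\sum d_j(e_j^2-1)$. This is $O_\prec(N^{1/3-\eta})$ by (4.3), which proves (4.8).

With $g=k$, the errors contribute $\sum d_je_j\prec N^{1/3-\eta}$ to (4.9). By Taylor's theorem, $m$ contributes $O_\prec(NcL^{-1/2}+Nc^2)$, which is smaller. ∎

Now write $t=1+uN^{-1/3}$, and let $\hat t$ and $\hat u$ correspond to $\hat b$. Put $S(t)=\sum k(U_i/t)e_i$ and

$$A_n(u)=N^{-1/3}\Big\{\frac{\kappa^2}{2R}M_2(t)-\kappa M_0(t)\Big\},\qquad Z_n(u)=N^{-1/3}M_1(t).$$

Let $K_n=N^{\eta/4}$. For $0<\vartheta\le1$, let $I_n(\vartheta)$ be the set of $u\in[-K_n,K_n]$ at which $Ju^2+A_n(u)$ is within $\vartheta$ of its infimum over that interval.

LEMMA 4.3. *In case* (i), *$\hat u\prec1$ and*

$$T=\frac{S(1)}{\sqrt{NR}}+\frac{\kappa}{\sqrt R}N^{-1/6}Z_n(\hat u)+O_\prec(N^{-1/3}).\tag{4.10}$$

*For each fixed $\vartheta$, $\hat u\in I_n(\vartheta)$ off a negligible event.*

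PROOF. Define $p$ and $q$ by

$$\sum k(U_i/t)=Nt\{1+p(t)\},\qquad \sum k(U_i/t)^2v_i=NRt\{1+q(t)\}.$$

Let $\varrho=\sup_t(|p|+|q|)$, $\Delta p=p(t)-p(1)$, $\Delta q=q(t)-q(1)$ and $\Delta=|\Delta p|+|\Delta q|$. Lemmas 4.1 and 4.2 give $\varrho\prec N^{-1/3-\eta}$ and

$$N^{2/3}\Delta\prec1+|u|,\qquad N^{2/3}(\tfrac12\Delta q-\Delta p)=A_n(u)+O_\prec(N^{-\eta}(1+|u|)).\tag{4.11}$$

With $s_0=(R/N)^{1/2}$, A.3 and the homogeneity of $\Lambda$ give

$$\ell(th)/s_0=\Lambda\big(t^{-1/2}(1+q)^{1/2}(1+p)^{-1},\,rt^2\big).$$

At $p=q=0$ this equals $\psi(t)=t^{-1/2}\lambda(rt^{5/2})$. Let $\Lambda_1=\lambda(r)-r\lambda'(r)=4r\lambda'(r)$. With $y=rt^{5/2}$,

$$\psi'(t)=\tfrac12t^{-3/2}\{5y\lambda'(y)-\lambda(y)\}.$$

Thus $\psi'$ has the sign of $t-1$, and $\psi''(1)=2J\Lambda_1$. Hence $\psi(t)-\psi(1)\ge c_0(t-1)^2$ for some $c_0>0$. By Taylor's theorem,

$$\frac{\ell(th)-\ell(h)}{s_0}=\psi(t)-\psi(1)+\Lambda_1(\tfrac12\Delta q-\Delta p)+O\big(\varrho|t-1|+(\varrho+|t-1|)\Delta\big).\tag{4.12}$$

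Let $C_n(u)$ be the left side of (4.12) multiplied by $N^{2/3}/\Lambda_1$. By (4.11), over the whole range,

$$C_n(u)\ge c_0u^2/\Lambda_1-O_\prec(1+|u|).$$

The slack condition gives $C_n(\hat u)\le\inf C_n+o(1)\le o(1)$ off a negligible event. Therefore $\hat u\prec1$. For $|u|\le K_n$, (4.11) and (4.12) give

$$C_n(u)=Ju^2+A_n(u)+O_\prec(K_nN^{-\eta}+K_n^3N^{-1/3}).$$

The remainder is $O_\prec(N^{-3\eta/4})$, which proves the last assertion.

Finally, $T=S(\hat t)/[NR\hat t\{1+q(\hat t)\}]^{1/2}$ and $\hat t\{1+q(\hat t)\}=1+O_\prec(N^{-1/3})$. By (4.6),

$$S(\hat t)=S(1)+\kappa N^{1/3}Z_n(\hat u)+O_\prec(N^{1/6}).$$

This yields (4.10). ∎

Let $Z_n^+(\vartheta)$ and $Z_n^-(\vartheta)$ be the supremum and infimum of $Z_n$ over $I_n(\vartheta)$.

LEMMA 4.4. *If $\kappa>0$, then $E\sup_{I_n(1)}Z_n^4=O(1)$ and*

$$\lim_{\vartheta\downarrow0}\limsup_{n\to\infty}\Big|\frac\kappa{\sqrt R}EZ_n^\pm(\vartheta)+\mu\Big|=0 .$$

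PROOF. On each side of $u=0$, the sets of observations entering $A_n$ and $Z_n$ are nested. Symmetrization, Lévy's maximal inequality and Rosenthal's inequality therefore give

$$E\sup_{|u|\le K}(|A_n(u)|+|Z_n(u)|)^8\le CK^4,\qquad 1\le K\le K_n .$$

If $u\in I_n(1)$ and $2^j\le|u|\le2^{j+1}$, then $A_n(u)\le1-J4^j$. Such a $u$ exists with probability at most $C2^{-12j}$. So the sets $I_n(1)$ are bounded in probability. By the Cauchy–Schwarz inequality,

$$E\sup_{I_n(1)}Z_n^4\le C+C\sum_{j\ge0}2^{2j}2^{-6j}<\infty .$$

Put $\xi=\kappa^2e_1^2/(2R)-\kappa$. The expected number of $|U_i|$ between $1$ and $t$ is $2|u|N^{2/3}=o(n)$. The functional central limit theorem (van der Vaart and Wellner (1996), Theorem 2.11.22) applies, since intervals form a VC class and $e_1$ has all moments. It shows that $(A_n,Z_n)$ converges weakly, uniformly on compact sets, to a two-sided bivariate Brownian motion $(A,Z)$ with

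$$\nu^2=\mathrm{Var}\,A(1)=2E\xi^2=2\kappa^2\omega>0,\qquad \mathrm{Cov}(A(1),Z(1))=2E\xi e_1=\kappa^2\gamma_3/R .$$

The continuous process $Ju^2+A(u)$ tends to infinity as $|u|\to\infty$, and almost surely has a unique minimizer $\tau$ (Kim and Pollard (1990), Lemma 2.6). Pass to an almost surely convergent representation. Since $I_n(1)$ is bounded in probability, $I_n(\vartheta)$ shrinks to $\tau$ in probability as $n\to\infty$ and then $\vartheta\downarrow0$. Hence $Z_n^\pm(\vartheta)\to Z(\tau)$ in the same sense. The fourth moment bound gives convergence of the means.

The maximizer $V$ of $\mathbb W(u)-\gamma u^2$ satisfies

$$E\,\mathbb W(V)=4\gamma EV^2=4\chi\gamma^{-1/3}$$

(Janson (2013), equations (1.8) and (2.2)). Taking $\mathbb W=-A/\nu$ and $\gamma=J/\nu$ gives $EA(\tau)=-4\chi\nu^{4/3}J^{-1/3}$. The centered process $Z-\kappa^2\gamma_3A/(R\nu^2)$ is independent of $A$. Therefore

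$$EZ(\tau)=-4\chi\kappa^2\gamma_3R^{-1}(J\nu^2)^{-1/3}=-\mu\sqrt R/\kappa .\qquad∎$$

*Proof of Theorem* 4.1. (i) Call an observation *inner* if $|U_i|\le1-K_nN^{-1/3}$. Write $S(1)/\sqrt{NR}=T_0+T_1$, where $T_0$ collects the inner observations. Let $\mathcal G$ be generated by $\boldsymbol X$ and the errors of all other observations. Then $T_1$ and $Z_n^\pm(\vartheta)$ are $\mathcal G$-measurable. Also $E[T_1\mid\boldsymbol X]=0$ and $ET_1^2=O(K_nN^{-1/3})$.

Given $\mathcal G$, $T_0$ is a sum of independent errors with coefficients $O(N^{-1/2})$. Its variance is $1+O_\prec(K_nN^{-1/3})$. The Berry–Esseen theorem gives

$$E\sup_y|P(T_0\le y\mid\mathcal G)-\Phi(y)|=O(N^{-1/4}).$$

Put $\zeta^\pm=\kappa R^{-1/2}Z_n^\pm(\vartheta)$. By Lemma 4.3, off a negligible event,

$$N^{-1/6}\zeta^--N^{-1/4}\le T-T_0-T_1\le N^{-1/6}\zeta^++N^{-1/4}.$$

Condition on $\mathcal G$, expand $\Phi$ about $y$ with a second-order remainder, and then condition on $\boldsymbol X$. The term linear in $T_1$ vanishes. We obtain, for all $y$,

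$$-N^{-1/6}\phi(y)E[\zeta^+\mid\boldsymbol X]-\mathcal R_n\le P(T\le y\mid\boldsymbol X)-\Phi(y)\le-N^{-1/6}\phi(y)E[\zeta^-\mid\boldsymbol X]+\mathcal R_n,$$

where $\mathcal R_n\ge0$ does not depend on $y$ and $E\mathcal R_n=O(N^{-1/4})$.

The monotone limit $Z_n^0=\lim_{\vartheta\downarrow0}Z_n^+(\vartheta)$ lies between $Z_n^-(\vartheta)$ and $Z_n^+(\vartheta)$ for every $\vartheta$. Define

$$\mu_n=-\kappa R^{-1/2}E[Z_n^0\mid\boldsymbol X].$$

By Lemma 4.4, $E\mu_n^2=O(1)$ and $E\mu_n\to\mu$. The left side of (4.1) is at most $N^{-1/6}\phi(0)E(\zeta^+-\zeta^-)+O(N^{-1/4})$. Multiply by $N^{1/6}$, let $n\to\infty$, and then let $\vartheta\downarrow0$. This proves (4.1), and (4.2) follows on taking expectations.

(ii) If $\kappa=0$, then Lemma 4.1 and (4.7) give $\varrho\prec N^{-1/2}$ and $\Delta\prec N^{-1}+N^{-1/2}|t-1|$. The expansion (4.12) and the slack condition imply

$$(\hat t-1)^2\prec N^{-1}+N^{-1/2}|\hat t-1|.$$

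Thus $\hat t-1\prec N^{-1/2}$, and $S(\hat t)-S(1)\prec1$ by (4.6). So $T=S(1)/\sqrt{NR}+O_\prec(N^{-1/2})$. The same holds for any $\kappa$ when $\hat b=h$. Given $\boldsymbol X$, the leading term has variance $1+O_\prec(N^{-1/2})$, and the Berry–Esseen theorem completes the proof. ∎

### 4.3 *Consequences for the intervals*

COROLLARY 4.1. *In case* (i), *let $\beta$ be fixed, so that $N^{-1/6}$ has order $n^{-2/15}$. Let $m(x)=\pm\beta x^2/\int u^2k(u)\,du$, and put $\Phi_n=\Phi+\mu N^{-1/6}\phi$. Up to $o(N^{-1/6})$, the selected interval lies below $m(0)$ with probability $\Phi_n(-\lambda(r)\mp r)$ and above it with probability $1-\Phi_n(\lambda(r)\mp r)$. For the folded normal rule its coverage is therefore*

$$1-\alpha\pm\mu\{\phi(\lambda(r)-r)-\phi(\lambda(r)+r)\}N^{-1/6}+o(N^{-1/6}).$$

*If $\gamma_3\ne0$, one of the two signs gives undercoverage of exact order $n^{-2/15}$.*

PROOF. Lemma 4.1 with $g(u)=u^2k(u)$ gives $\bar m_b=\pm\beta b^2\{1+O_\prec(N^{-1/2})\}$. By Lemma 4.3 and its proof, $\beta\hat b^2/s_{\hat b}=r+O_\prec(N^{-1/3})$. Hence, up to $O_\prec(N^{-1/3})$,

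$$\{m_{\hat b}-m(0)\}/s_{\hat b}=T\pm r,\qquad \ell(\hat b)/s_{\hat b}=\lambda(r).$$

Now apply (4.2). ∎

RY measure length by quantiles of $H_b$. Their equal-tailed interval, widened by the bias allowance, has half-length

$$\ell^*(b)=\tfrac12\{H_b^{-1}(\Phi(z))-H_b^{-1}(\Phi(-z))\}+\beta b^2 .$$

LEMMA 4.5. *For convolution variances and the additive rule, uniformly over the candidates,*

$$\ell^*(b)=\ell(b)\{1+O_\prec(N^{-1})\},\qquad H_b(0)=\tfrac12+O_\prec(N^{-1/6-\eta}).$$

PROOF. Fix $0<\epsilon<\eta/2$ and put $\varepsilon_n=N^{-1/2+\epsilon}$. Work given the data, off a negligible event, and write $E^*$ for the conditional expectation. The variable $(m_b^*-E^*m_b^*)/s_b$ is a sum of independent centered terms bounded by $\varepsilon_n$. Its variance is one, and its third moment $\gamma^*$ satisfies $|\gamma^*|\le\varepsilon_n$. Let $\varphi$ be its characteristic function.

For $|w|\le c_1/\varepsilon_n$, with $c_1$ small, expansion of $\log\varphi$ gives

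$$\big|\varphi(w)-e^{-w^2/2}\{1+\gamma^*(iw)^3/6\}\big|\le C\varepsilon_n^2(w^4+w^6)e^{-w^2/4}.$$

For larger $|w|$ we use the smoothing in $y$. Since $k_A$ is a density, its characteristic function at $v$ has modulus at most $\exp\{-c_2\min(v^2,1)\}$. At least $c_3N$ indices have $B_i(b)/s_b\ge c_3N^{-1/2}$. Hence

$$|\varphi(w)|\le\exp(-c_4N^{1-2\epsilon}a^2)\le\exp(-c_5N^\eta).$$

Apply Esseen's smoothing inequality (Feller (1971), Section XVI.3) with cutoff $N$. The distribution function of the standardized sum is then

$$\Phi(y)+\gamma^*(1-y^2)\phi(y)/6+O(\varepsilon_n^2).$$

Its quantiles at levels $\Phi(\pm z)$ are $\pm z+\gamma^*(z^2-1)/6+O(\varepsilon_n^2)$. The skewness term cancels in their difference, which proves the first claim. By (4.9), $(E^*m_b^*-m_b)/s_b\prec N^{-1/6-\eta}$, which proves the second. ∎

COROLLARY 4.2. *Assume A.1–A.3 for the additive rule, with $\kappa>0$ and $\gamma_3\ne0$. Choose $\beta$ so that $h=n^{-\theta}$, where $1/4<\theta<1/3$, and take $a=h$ and $c=N^{1/2}/n$. Let $\hat b$ minimize $\ell^*$ to within a factor $1+N^{-1}$. Then*

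$$P\{m_{\hat b}-m(0)\le0\mid\boldsymbol X\}-H_{\hat b}(0)=N^{-1/6}\{\phi(0)\mu_n+o_p(1)\},$$

*and this is not $o_p(N^{-1/6})$. With $h$ in place of $\hat b$, the left side is $o_p(N^{-1/6})$.*

PROOF. A.4 holds for small $\eta$. By Lemma 4.5, $\hat b$ is a selector with slack $N^{-3/4}$. Taylor's theorem and (4.5), with $g(u)=uk(u)$, give

$$\{\bar m_b-m(0)\}/s_b\prec h+N^{1/2}h^2.$$

Since $\theta>1/4$, this is smaller than $N^{-1/6}$ by a power of $N$. The expansion now follows from (4.1) and Lemma 4.5. Because $E\mu_n\to\mu\ne0$ and $E\mu_n^2=O(1)$, $\mu_n$ does not tend to zero in probability. At the bandwidth $h$, use the Berry–Esseen theorem for $S(1)$ in place of (4.1). ∎

*Remark.* These parameters satisfy RY's hypothesis B.1. The rate stated in their theorem is then $n^{-(5\theta-1)/2}$, which approaches $n^{-1/3}$ as $\theta\uparrow1/3$. After selection, the discrepancy has order $n^{-(1-\theta)/6}$, which approaches $n^{-1/9}$. It occurs at the origin, so no rescaling of the two distribution functions removes it.

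### 4.4 *Mixtures of bandwidths*

We now drop A.1–A.4 and use residual variances. For a probability measure $\pi$ on the candidate bandwidths, put $w_i(\pi)=\int B_i(b)\,\pi(db)$. Define $m_\pi$, $\bar m_\pi$ and $s_\pi$ as in Section 2 with these weights, and let

$$\ell(\pi)=\Lambda\Big(s_\pi,\ \beta\int b^2\,\pi(db)\Big).$$

Point masses are allowed, so $\inf_\pi\ell(\pi)\le\inf_b\ell(b)$.

THEOREM 4.2. *Suppose that near $0$ the density $f$ of $X$ is continuous and positive, $m$ is continuous, $\mathrm{Var}(Y\mid X=x)$ is bounded away from zero, and $E[|Y|^3\mid X=x]$ is bounded. Let $h\to0$, $N=nf(0)h\to\infty$ and $\beta h^2=O(N^{-1/2})$. If $\ell(\hat\pi)\le\{1+o_p(1)\}\inf_\pi\ell(\pi)$, then $(m_{\hat\pi}-\bar m_{\hat\pi})/s_{\hat\pi}$ is asymptotically standard normal.*

PROOF. List the observations with $|X_i|\le t_+h$ by increasing $|X_i|$. With probability tending to one, their number is of exact order $N$, and every $w(\pi)$ is a nonincreasing probability vector with entries at most $C/N$. Condition on such a design. Put $e_i=Y_i-m(X_i)$, $\sigma_i^2=\mathrm{Var}(Y_i\mid X_i)$ and $\|w\|^2=\sum w_i^2\sigma_i^2$. Then $\|w(\pi)\|$ is of exact order $N^{-1/2}$, uniformly in $\pi$.

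The inequalities of Doob and von Bahr–Esseen, with exponent $3/2$, give

$$\max_j\Big|\sum_{i\le j}(e_i^2-\sigma_i^2)\Big|=O_p(N^{2/3}).$$

Also $\sum|v_i-e_i^2|=o_p(N)$, because $\max_i|m(X_i)-\tilde m|=o_p(1)$. Summation by parts now yields $s_\pi=\|w(\pi)\|\{1+o_p(1)\}$, uniformly in $\pi$.

Define $\ell_0$ by putting $\|w(\pi)\|$ in place of $s_\pi$ in $\ell$. Then $\ell_0(\hat\pi)\le\inf\ell_0+o_p(N^{-1/2})$. Choose $\pi_0$, depending on the design only, with $\ell_0(\pi_0)\le\inf\ell_0+N^{-1}$. Write $\hat w=w(\hat\pi)$ and $w^0=w(\pi_0)$. Since $\Lambda$ is convex and $\partial\Lambda/\partial s\ge c_0>0$,

$$2\inf\ell_0\le2\ell_0\Big(\frac{\hat\pi+\pi_0}2\Big)\le\ell_0(\hat\pi)+\ell_0(\pi_0)-c_0\big\{\|\hat w\|+\|w^0\|-\|\hat w+w^0\|\big\}.$$

The expression in braces is therefore $o_p(N^{-1/2})$. Put $d=\hat w/\|\hat w\|-w^0/\|w^0\|$. The identity

$$(\|\hat w\|+\|w^0\|)^2-\|\hat w+w^0\|^2=\|\hat w\|\,\|w^0\|\,\|d\|^2$$

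shows that $\sum d_i^2=o_p(1)$. By monotonicity of the weights, the total variation of $d$ is $O(N^{-1/2})$.

Split the list into $Q$ consecutive blocks of nearly equal sizes $n_1,\dots,n_Q$. Let $S_l$ be the sum of the errors in block $l$, and let $S^*$ be the largest absolute partial sum within any block. Replace $d$ by its block averages and sum the remainder by parts. This gives

$$\Big|\sum d_ie_i\Big|\le\Big(\sum d_i^2\Big)^{1/2}\Big(\sum_lS_l^2/n_l\Big)^{1/2}+CN^{-1/2}S^* .$$

For fixed $Q$ the first term is $o_p(1)$. The inequalities of Doob and Rosenthal give $E(S^*)^3\le CQ(N/Q)^{3/2}$, so the second term has expectation $O(Q^{-1/6})$. Since $Q$ is arbitrary, $\sum d_ie_i=o_p(1)$.

The studentized error therefore equals $\sum w_i^0e_i/\|w^0\|+o_p(1)$, and Lyapunov's theorem applies. ∎

*Remark.* For the additive rule, Theorem 4.2 gives limiting coverage at least $2\Phi(z)-1$ whenever $|\bar m_b-m(0)|\le\beta b^2+o_p(N^{-1/2})$ uniformly over the candidates. Under the law of Proposition 3.1, the shortest mixture interval has exactly the nominal limiting coverage. Theorem 4.2 supplies no rate, and we have not determined the effect of selection for convolution parameters outside A.4.

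## References

Armstrong, T. B. and Kolesár, M. (2018). A simple adjustment for bandwidth snooping, *Rev. Econom. Stud.*, **85**, 732–765.

Armstrong, T. B. and Kolesár, M. (2020). Simple and honest confidence intervals in nonparametric regression, *Quant. Econ.*, **11**, 1–39.

Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2022). Coverage error optimal confidence intervals for local polynomial regression, *Bernoulli*, **28**, 2998–3022.

Chernoff, H. (1964). Estimation of the mode, *Ann. Inst. Statist. Math.*, **16**, 31–41.

Erdős, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices, *Ann. Henri Poincaré*, **14**, 1837–1926.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, New York.

Groeneboom, P. (2011). Vertices of the least concave majorant of Brownian motion with parabolic drift, *Electron. J. Probab.*, **16**, paper 84.

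Groeneboom, P. and Wellner, J. A. (2001). Computing Chernoff's distribution, *J. Comput. Graph. Statist.*, **10**, 388–400.

Hall, P. and Kang, K.-H. (2001). Bootstrapping nonparametric density estimators with empirically chosen bandwidths, *Ann. Statist.*, **29**, 1443–1468.

Imbens, G. and Wager, S. (2019). Optimized regression discontinuity designs, *Rev. Econom. Statist.*, **101**, 264–278.

Jaeckel, L. A. (1971). Some flexible estimates of location, *Ann. Math. Statist.*, **42**, 1540–1552.

Janson, S. (2013). Moments of the location of the maximum of Brownian motion with parabolic drift, *Electron. Commun. Probab.*, **18**; equation numbers as in arXiv:1209.3867.

Kim, J. and Pollard, D. (1990). Cube root asymptotics, *Ann. Statist.*, **18**, 191–219.

Lee, W. S., Bartlett, P. L. and Williamson, R. C. (1998). The importance of convexity in learning with squared loss, *IEEE Trans. Inform. Theory*, **44**, 1974–1980.

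Léger, C. and Romano, J. P. (1990). Bootstrap choice of tuning parameters, *Ann. Inst. Statist. Math.*, **42**, 709–735.

Neumann, M. H. (1995). Automatic bandwidth choice and confidence intervals in nonparametric regression, *Ann. Statist.*, **23**, 1937–1959.

Noack, C. and Rothe, C. (2021). Bias-aware inference in fuzzy regression discontinuity designs, arXiv:1906.04631.

Rutherford, B. and Yakowitz, S. (1991). Error inference for nonparametric regression, *Ann. Inst. Statist. Math.*, **43**, 115–129.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*, Springer, New York.
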